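\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title[The subgradient method on Hadamard manifolds]{A First-Variation Proof of Convergence for the Subgradient Method on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bento, Cruz Neto, Lopes and Melo recently extended Shepilov's analysis of the subgradient method to Hadamard manifolds with curvature bounded below. We give a short proof of their convergence theorem. For vanishing, non-summable step sizes, one lemma shows that the distance from the iterates to a sublevel set tends to zero or to infinity, provided the iterates or the set are bounded. Its proof uses only compactness and the first variation of the distance. The results on bounded iterates, bounded solution sets and finite termination all follow from it, with no comparison theorem and no bound on the subgradients. Curvature enters only for square-summable steps. Two examples show that the alternatives left open by the theorem do occur.
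\end{abstract}

\maketitle

\section{Introduction}

Shor's subgradient method \cite{Shor} minimizes a convex function $f$ by taking steps of prescribed lengths $\lambda_k$ in the direction opposite to a subgradient. A classical choice of lengths is
\begin{equation}\label{eq:steps}
\lambda_k>0,\qquad \lim_{k\to\infty}\lambda_k=0,\qquad \sum_{k=0}^\infty\lambda_k=\infty .
\end{equation}
In $\mathbb R^n$, Shepilov \cite{Shepilov} gave conditions under which the iterates $x^k$ then approach the set $S$ of minimizers.

Ferreira and Oliveira \cite{FO} carried the method to manifolds of nonnegative curvature. Under a lower curvature bound, square-summable steps were treated by Wang \cite{Wang}, and by Ferreira, Louzeiro and Prudente \cite{FLP}, who also gave complexity bounds. Yang \cite{Yang} had used \eqref{eq:steps} alone to compute medians in a compact convex ball.

Bento, Cruz Neto, Lopes and Melo \cite{BCLM} studied \eqref{eq:steps} for an arbitrary convex function on a Hadamard manifold with curvature bounded below. Say that $\{x^k\}$ \emph{escapes} if $d(x^k,x^0)\to\infty$. They proved the following for a run that does not terminate:
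\begin{enumerate}
\item[a.] if $\{x^k\}$ is bounded, then $S\ne\emptyset$ and $d(x^k,S)\to0$ (their Theorem 3.5);
\item[b.] if $S$ is nonempty and bounded, then $d(x^k,S)\to0$ or $\{x^k\}$ escapes (Theorem 3.7 and Corollary 3.8);
\item[c.] if $S\ne\emptyset$ and $\sum\lambda_k^2<\infty$, then $\{x^k\}$ converges to a point of $S$ (Theorem 3.10);
\item[d.] if $\operatorname{int}(S)\neq\emptyset$, then $\{x^k\}$ is unbounded; that is, bounded runs terminate (Theorem 3.4).
\end{enumerate}
The abstract of \cite{BCLM} announces more: convergence to a single minimizer in (a) and (b), and termination in (d) without boundedness. Read literally, those statements are false, as Examples \ref{ex:oscillate} and \ref{ex:escape} show.

Our contribution is a short proof of (a)--(d). The earlier proofs estimate the progress made in one step and then control the accumulated errors. We instead select steps that make no first-order progress towards a sublevel set, and pass to their limit. The limiting direction violates the subgradient inequality. This one argument gives (a), (b) and (d), and the usual quasi-Fej\'er argument deduces (c) from (a).

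Section \ref{sec:prelim} lists the textbook facts that we use. Section \ref{sec:method} contains the proof, a comparison with earlier arguments, and the examples. Section \ref{sec:concl} weakens the curvature hypothesis in (c), answering a question from \cite{BCLM}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $B[y,r]$ is a closed ball. The following facts can be found in \cite{Sakai}.

Closed bounded subsets of $M$ are compact, and $(x,y)\mapsto\exp_x^{-1}y$ is smooth. The distance is smooth off the diagonal, and the gradient of $d(\cdot,y)$ at $x$ is $-\exp_x^{-1}y/d(x,y)$. Hence, if $(x^k,s^k)\to(x,s)$ in $TM$, $y^k\to y\neq x$ and $0<\lambda_k\to0$, the mean value theorem gives
\begin{equation}\label{eq:variation}
\frac{d\bigl(\exp_{x^k}(\lambda_ks^k),y^k\bigr)-d(x^k,y^k)}{\lambda_k}
\longrightarrow-\frac{\langle s,\exp_x^{-1}y\rangle}{d(x,y)} .
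\end{equation}

For (c) we also need Toponogov's hinge comparison. If $\sec_M\ge-\kappa^2$ with $\kappa>0$, then a geodesic triangle with sides $a,b,c$ and angle $\alpha$ opposite to $a$ satisfies
\begin{equation}\label{eq:cosines}
\cosh(\kappa a)\le\cosh(\kappa b)\cosh(\kappa c)-\sinh(\kappa b)\sinh(\kappa c)\cos\alpha .
\end{equation}

\subsection{Convex Analysis}
Let $f\colon M\to\mathbb R$ be convex along every geodesic. Then $f$ is continuous, and each $x\in M$ has a nonempty set $\partial f(x)$ of \emph{subgradients} \cite{Udriste}. These are the vectors $g\in T_xM$ such that
\begin{equation}\label{eq:subgradient}
f(z)\ge f(x)+\langle g,\exp_x^{-1}z\rangle\qquad\text{for all }z\in M .
\end{equation}
We write $f^*:=\inf f\in[-\infty,\infty)$, $S:=\{x:f(x)=f^*\}$ and $[f\le a]:=\{x:f(x)\le a\}$. If $x\in\operatorname{int}(S)$, then $\partial f(x)=\{0\}$: take $z=\exp_x(\varepsilon g)$ in \eqref{eq:subgradient} with $\varepsilon>0$ small.

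\section{Subgradient Method}\label{sec:method}

\subsection{Method}
Fix $x^0\in M$ and step sizes satisfying \eqref{eq:steps}. For $k=0,1,\dots$, choose $g^k\in\partial f(x^k)$. Stop if $g^k=0$, in which case $x^k\in S$. Otherwise set
\[
s^k:=-\frac{g^k}{\|g^k\|},\qquad x^{k+1}:=\exp_{x^k}(\lambda_ks^k).
\]
The proof uses \eqref{eq:subgradient} through the implication
\begin{equation}\label{eq:angle}
f(z)\le f(x^k)\quad\Longrightarrow\quad\langle s^k,\exp_{x^k}^{-1}z\rangle\ge0 .
\end{equation}

\subsection{Convergence analysis}
In this subsection we assume that the method never stops.

\begin{lemma}\label{lem:main}
Let $\varphi\colon M\to\mathbb R$ be continuous, and suppose that for all $k$ and all $z\in M$,
\begin{equation}\label{eq:phi}
\varphi(z)<\varphi(x^k)\quad\Longrightarrow\quad\langle s^k,\exp_{x^k}^{-1}z\rangle\ge0 .
\end{equation}
Let $C:=[\varphi\le a]$ be nonempty. If $C$ or $\{x^k\}$ is bounded, then $r_k:=d(x^k,C)$ tends to $0$ or to $\infty$.
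\end{lemma}

\begin{proof}
Suppose not. Then there are $\rho\in(0,\infty)$ and an infinite set $K$ of indices such that
\begin{equation}\label{eq:stall}
\lim_{k\in K}r_k=\rho,\qquad \liminf_{k\in K}\frac{r_{k+1}-r_k}{\lambda_k}\ge0 .
\end{equation}
Indeed, if $\{r_k\}$ has a limit $\rho$, the upper limit of these quotients is nonnegative, since otherwise $\sum\lambda_k=\infty$ would force $r_k\to-\infty$. If it has no limit, choose $\rho$ strictly between its lower and upper limits, and let $K:=\{k:r_k\le\rho<r_{k+1}\}$. This set is infinite, and $\rho-\lambda_k<r_k\le\rho$ on it.

Let $y^k$ be a point of $C$ nearest to $x^k$. For $k\in K$ both points stay in a bounded set. After shrinking $K$, we have $(x^k,s^k,y^k)\to(x,s,y)$ along $K$, where $\|s\|=1$ and $y\in C$. Since $d(x,C)=\rho>0$, we have $\varphi(y)\le a<\varphi(x)$. Since $r_{k+1}-r_k\le d(x^{k+1},y^k)-d(x^k,y^k)$, relations \eqref{eq:variation} and \eqref{eq:stall} give $\langle s,\exp_x^{-1}y\rangle\le0$. For small $\varepsilon>0$, the point $z:=\exp_x(\exp_x^{-1}y-\varepsilon s)$ therefore satisfies
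\[
\varphi(z)<\varphi(x)\qquad\text{and}\qquad\langle s,\exp_x^{-1}z\rangle<0 .
\]
Both strict inequalities persist when $(x,s)$ is replaced by $(x^k,s^k)$ with $k\in K$ large. This contradicts \eqref{eq:phi}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a convex function on a Hadamard manifold $M$, and let $\{x^k\}$ be an infinite sequence generated by the method with step sizes \eqref{eq:steps}.
\begin{enumerate}
\item[(a)] If $\{x^k\}$ is bounded, then $S\neq\emptyset$, $d(x^k,S)\to0$ and $f(x^k)\to f^*$.
\item[(b)] If $S$ is nonempty and bounded, then $d(x^k,S)\to0$ or $\{x^k\}$ escapes. In particular, $\{x^k\}$ is bounded if it has an accumulation point.
\item[(c)] If $S\ne\emptyset$, $\sum\lambda_k^2<\infty$ and $\sec_M\ge-\kappa^2$ for some $\kappa>0$, then $\{x^k\}$ converges to a point of $S$.
\item[(d)] If $\operatorname{int}(S)\ne\emptyset$, then $\{x^k\}$ escapes. Thus, for such $S$, every run with bounded iterates terminates.
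\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:angle}, Lemma \ref{lem:main} applies to $\varphi=f$.

(a) The lemma gives $d(x^k,[f\le a])\to0$ for every $a>f^*$. So every accumulation point of the bounded sequence $\{x^k\}$ lies in $S$. The three assertions follow by compactness and the continuity of $f$.

(b) This is the lemma with $a=f^*$.

(c) For $y\in S$ put $h_y:=\ln\cosh(\kappa d(\cdot,y))$. Apply \eqref{eq:cosines} to the triangle with vertices $x^k,x^{k+1},y$ and its angle at $x^k$. The last term can be dropped by \eqref{eq:angle}, and $\ln\cosh t\le t^2/2$. Hence $h_y(x^{k+1})\le h_y(x^k)+\kappa^2\lambda_k^2/2$, and
\begin{equation}\label{eq:fejer}
\sup_{k\ge j}h_y(x^k)\le h_y(x^j)+\frac{\kappa^2}{2}\sum_{i\ge j}\lambda_i^2 .
\end{equation}
Thus $\{x^k\}$ is bounded, and by (a) we may take $y\in S$ to be an accumulation point. The right side of \eqref{eq:fejer} then tends to $0$ along a subsequence, so $x^k\to y$.

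(d) Choose $y$ and $\delta>0$ with $B[y,\delta]\subset\operatorname{int}(S)$. No iterate lies in this ball, because $g^k\neq0$. Put
\[
\varphi:=f+\min\{d(\cdot,y),\delta\},\qquad\text{so that}\quad[\varphi\le f^*]=\{y\}.
\]
If $\varphi(z)<\varphi(x^k)=f(x^k)+\delta$, then either $z\in B[y,\delta]\subset S$ or $f(z)<f(x^k)$. In both cases \eqref{eq:angle} applies, so \eqref{eq:phi} holds. Since $d(x^k,y)>\delta$, the lemma gives $d(x^k,y)\to\infty$.
\end{proof}

The proof of the theorem is now complete. It does not depend on anything below.

\begin{remark}[Earlier arguments]\leavevmode
\begin{itemize}
\item[(i)] The proof in \cite{BCLM} rests on a hyperbolic one-step inequality (their Theorem 2.3), a summed form of it, the compactness of sublevel sets, and separate inductions over the excursions of the iterates. None of these is needed above.
\item[(ii)] The closest other proof that we know is Yang's \cite[Lemma 8 and Theorem 4]{Yang}, which follows the Euclidean pattern of \cite{CL}. It derives a one-step inequality from Hessian comparison and a bound on the subgradients. It then proves $\liminf f(x^k)=f^*$, traps the iterates by induction, and shrinks the trapping region. It is set in a compact ball, so escape does not arise, and it does not treat (d).
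\item[(iii)] Arguing by contradiction near an accumulation point, with a Lyapunov function that need not be monotone, is in the spirit of Nurminskii's convergence conditions \cite{Nurminskii}. That only \eqref{eq:phi} matters is familiar from quasiconvex minimization \cite{Kiwiel}. Displacing $y$ in the direction $-s$ is a classical device, also used in \cite{BCLM}. The deduction of (c) from (a) is that of \cite{BCLM}; see also \cite{FLP,Wang}.
\end{itemize}
\end{remark}

\begin{remark}
Although we do not need it, \cite[Theorem 2.3]{BCLM} also has a short proof, modeled on Shor's use of the distance to a supporting hyperplane \cite{Shor}. Let $\sec_M\ge-\kappa^2$, let $f<f(x)$ on $B[y,\delta]$, and let $s=-g/\|g\|$ with $g\in\partial f(x)$. Put $r:=d(x,y)>\delta$, and let $\gamma<\pi/2$ be the angle between $s$ and $\exp_x^{-1}y$. Define $p$ by $\sinh(\kappa p)=\sinh(\kappa r)\cos\gamma$.

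We claim that $p>\delta$, which is clear if $\gamma=0$. Otherwise, take a right triangle of curvature $-\kappa^2$ with hypotenuse $r$ and an angle $\pi/2-\gamma$. The opposite leg is $p$; call the adjacent leg $b$. Let $e\perp s$ be the unit vector at angle $\pi/2-\gamma$ from $\exp_x^{-1}y$. The point $q:=\exp_x(be)$ has $d(q,y)\le p$ by \eqref{eq:cosines} and $f(q)\ge f(x)$ by \eqref{eq:subgradient}, which proves the claim. Now \eqref{eq:cosines} gives, for $\lambda>0$,
\[
\cosh\bigl(\kappa d(\exp_x(\lambda s),y)\bigr)\le\cosh(\kappa r)\cosh(\kappa\lambda)-\sinh(\kappa\lambda)\sinh(\kappa\delta).
\]
This is the inequality of \cite{BCLM}, with $\delta$ in place of $\delta/2$.
\end{remark}

\subsection{Examples}
The first example shows that the iterates need not converge in (a) or (b), even in the Euclidean plane. We claim no novelty for this phenomenon.

\begin{example}\label{ex:oscillate}
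For $m\ge1$ and $(t,u)\in\mathbb R^2$, let $\varepsilon_m:=10^{-m}$ and
\[
f_m:=\varepsilon_m\bigl(|u|-\varepsilon_m(3+(-1)^mt)\bigr),\qquad
\Sigma_m:=\{|t|\le2,\ |u|=6\varepsilon_m\}.
\]
The function $f:=\sup_mf_m$ is finite, convex and nonnegative, with $S=[-3,3]\times\{0\}$. On $\Sigma_m$ we have $f_m\ge\varepsilon_m^2$, while $f_j<0$ for $j<m$ and $f_j\le6\varepsilon_j\varepsilon_m<\varepsilon_m^2$ for $j>m$. So $\grad f_m\in\partial f$ there, and the method moves in the direction $((-1)^m\varepsilon_m,-\operatorname{sign}u)$.

Start at $(0,6\varepsilon_1)$. From $(t,u)\in\Sigma_m$, step across the axis $u=0$. Stop at $|u|=6\varepsilon_m$ if $(-1)^mt<1$, and at $|u|=6\varepsilon_{m+1}$ otherwise. These steps increase $(-1)^mt$ by $12\varepsilon_m^2$ and $6.6\varepsilon_m^2$, respectively. Hence $|t|<2$ throughout, and the iterates visit $\Sigma_1,\Sigma_2,\dots$ in turn, each finitely often. It follows that $\lambda_k\to0$. Each of $t\ge1$ and $t\le-1$ holds infinitely often, so $\sum\lambda_k=\infty$ and the bounded sequence $\{x^k\}$ does not converge.
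\end{example}

The second example shows that escape can occur in (b) and (d), even when $S$ is a ball in the hyperbolic plane.

\begin{example}\label{ex:escape}
Write the hyperbolic plane as $\mathbb R^2$ with metric $\cosh^2u\,dt^2+du^2$, and let $o:=(0,0)$. The coordinates of the hyperboloid model are $\cosh u\cosh t$, $\cosh u\sinh t$ and $\sinh u$. Any linear combination $\ell$ of them satisfies $\ell''=\ell$ along unit-speed geodesics, so $\max\{0,\ell\}$ is convex.

\emph{The function.} All indices below are at least a large integer $m_0$. Let $\nu(m)$ be the last decimal digit of $m$, let $\varepsilon_m:=1000^{\nu(m)}/m$, and put
\begin{align*}
f_m&:=|\sinh u|-\varepsilon_m\cosh u\cosh(t-m),\\
\Sigma_m&:=\{m+1\le t\le m+3,\ |\tanh u|=11\varepsilon_m\}.
\end{align*}
Each $\max\{0,f_m\}$ is convex, and on any compact set all but finitely many $f_m$ are negative. Since $\cosh3<11$, we have $f_m>0$ on $\Sigma_m$. If $j\ne m$ and $\nu(j)\ge\nu(m)$, then $f_j<0$ on $\Sigma_m$. Indeed, with $n:=|j-m|$, either $\nu(j)>\nu(m)$ or $n\ge10$, and so on $\Sigma_m$
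\[
\frac{\varepsilon_j\cosh(t-j)}{\varepsilon_m}\ge1000^{\nu(j)-\nu(m)}\frac{e^{n-3}}{2(n+1)}>11 .
\]
By induction on $\nu(m)=0,\dots,9$, choose $w_m>0$ so large that, on the compact set $\Sigma_m$, the function $w_mf_m$ exceeds $d(\cdot,o)$ and every $w_jf_j$ with $\nu(j)<\nu(m)$. Then
\[
f:=\max\Bigl\{0,\ d(\cdot,o)-1,\ \sup_{m\ge m_0}w_mf_m\Bigr\}
\]
is finite and convex, and $S=B[o,1]$ for large $m_0$. On $\Sigma_m$ we have $f=w_mf_m$, and hence $w_m\grad f_m\in\partial f$.

\emph{The iterates.} Let $(t,u)\in\Sigma_m$, and by symmetry take $u>0$. Then
\[
-\grad f_m=\frac{\varepsilon_m\sinh(t-m)}{\cosh u}\,\partial_t-\bigl(\cosh u-\varepsilon_m\sinh u\cosh(t-m)\bigr)\partial_u .
\]
The coefficient of $\partial_u$ tends to $-1$ and the norm tends to $1$, uniformly on $\Sigma_m$, as $m\to\infty$. Along the unit-speed geodesic in this direction, $c:=\dot t\cosh^2u$ is constant and $\dot u^2\ge1-c^2$. For large $m_0$ we have $\varepsilon_m\le c\le11\varepsilon_m$, so $\dot u\le-1/2$. The geodesic therefore reaches each of the curves $\tanh u=-11\varepsilon_m$ and $\tanh u=-11\varepsilon_{m+1}$ after a length of exact order $1/m$. Meanwhile $t$ increases by an amount of exact order $1/m^2$, which is less than $1$ for large $m_0$.

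Stop on the curve $\tanh u=-11\varepsilon_m$ if the step began with $t<m+2$, and on the other curve otherwise. The new point lies in $\Sigma_m$ or $\Sigma_{m+1}$, respectively. Starting in $\Sigma_{m_0}$, the iterates thus visit the sets $\Sigma_m$ in turn, each finitely often. Hence $\lambda_k\to0$ and $\{x^k\}$ escapes, which also forces $\sum\lambda_k=\infty$.
\end{example}

\section{Conclusions}\label{sec:concl}

Parts (a), (b) and (d) of Theorem \ref{thm:main} hold on every Hadamard manifold. The authors of \cite{BCLM} ask whether their analysis survives when the curvature at $p$ is only bounded below by $-(A+B\,d(p,\bar x))$, for a fixed point $\bar x$. Only (c) remains to be checked, and it holds under the weaker hypothesis
\[
\sec_p\ge-\kappa^2\bigl(1+d(p,\bar x)\bigr)^2\qquad\text{for all }p\in M.
\]
To see this, fix $y\in S$, and put $r:=d(\cdot,y)$ and $c:=\kappa(1+d(y,\bar x))$. By the Hessian comparison theorem \cite[Chapter IV]{Sakai}, if $\sec\ge-b^2$ on $B[y,R]$, then $\Hess(r^2/2)\le bR\coth(bR)\le1+bR$ on that ball. Here we may take $b=c(1+R)$. So the function $h_y:=\ln(1+r^2)$ satisfies
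\[
\Hess h_y\le\frac{\Hess(r^2)}{1+r^2}\le\frac{2+2cr(1+r)}{1+r^2}\le2+3c .
\]
Its derivative at $x^k$ in the direction $s^k$ is nonpositive by \eqref{eq:angle}. Taylor's formula now gives \eqref{eq:fejer} for this $h_y$, with $2+3c$ in place of $\kappa^2$, and the rest of the proof of (c) is unchanged.

\end{document}
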